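# When Prediction-Powered GMM Dominates Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In a correctly specified Gaussian linear model, the auxiliary moments of prediction-powered inference are redundant, and first-order theory gives the efficient generalized method of moments (GMM) the risk of least squares. Chen, Bai and Zhu (2026) nevertheless observed large gains, and proved an improvement for structured fixed designs at low noise. We determine the loss of this estimator for general sub-Gaussian random designs and nonlinear predictors, when the dimension grows but remains small relative to both sample sizes. The estimator is asymptotically no worse than least squares at every prediction error if and only if a fourth-moment index $\nu\ge1$ of the covariate law tends to one. This balance condition holds for independent coordinates, elliptical laws and designs with concentrated leverage. Under it, the loss ratio at exact prediction is always $1/\sqrt5$. With more redundant moments than parameters, by any fixed proportion, dominance fails for every design. Rescaling the auxiliary penalty by a factor computed from unlabeled covariates restores dominance for all the designs considered.

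## 1 Introduction

Prediction-powered inference (PPI) estimates a parameter from a labeled sample, an unlabeled sample, and predictions for both (Angelopoulos et al., 2023a). Later versions tune a scalar, diagonal or matrix correction to the labeled score (Angelopoulos et al., 2023b; Miao et al., 2025; Gan et al., 2024), or combine the moments by GMM (L. Hansen, 1982; Byun et al., 2025). Their first-order guarantees offer no gain in a correctly specified Gaussian linear model. Least squares is efficient there, and the auxiliary moments are redundant in the sense of Breusch et al. (1999). Estimating an unhelpful correction even has a finite-sample cost (Mani et al., 2025).

Chen, Bai and Zhu (2026) found that the complete two-step GMM criterion behaves differently. It contains a penalty on the auxiliary moment, whose derivative vanishes in the population but not in the sample. In their simulations, a covariance-calibrated version, CC-PPI, removes up to nearly half of the least squares error. Their linear-model improvement theorems concern structured fixed designs and a predictor near the truth, and the multiparameter ones also require small noise. They leave broader designs and random-design dominance open. We therefore ask how large the gain is, and when it can be had without a loss at other predictors.

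We answer both questions for $d\to\infty$ parameters and $k\asymp d$ auxiliary moments; PPI has $k=d$. The ratio of the GMM loss to the least squares loss concentrates at a deterministic number $\mathcal R$ (Theorem 3.1). If the auxiliary penalty is multiplied by $\omega$, then for every design and predictor satisfying our regularity conditions,

$$
\mathcal R\le 1-\{2-\omega(1+\nu)\}\pi-\omega\frac dk\pi^2 .
$$

Here $\pi\in(0,1)$ is the average amount of shrinkage, and $\nu\ge k/d$ depends only on the design (Theorem 3.2). Ordinary GMM has $\omega=1$, so PPI lies at best on the boundary of the region where the linear term is favorable. We prove that this boundary is exact: prediction-powered GMM dominates least squares if and only if $\nu\to1$ (Theorem 3.3).

Dependence between moments and their sample Jacobian is a classical source of bias (Nagar, 1959; Newey and Smith, 2004). With many moments it affects the limiting criterion (Han and Phillips, 2006; Newey and Windmeijer, 2009). That work keeps the number of parameters fixed. Here the same effect becomes shrinkage of the kind introduced by James and Stein (1961). Shrinkage is imposed deliberately by B. Hansen (2016) and, in PPI, by Li and Ignatiadis (2025), whereas the GMM fit produces it without tuning. The nearest analogue is that pure-noise regressors act as a ridge penalty in minimum-norm regression (Kobak et al., 2020).

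Our proof uses a matrix Dyson equation, and its stability argument adapts ideas of Helton et al. (2007) and Ajanki et al. (2019). The balance condition says that a positive map is doubly stochastic after one step of operator scaling (Gurvits, 2004). Sections 2–4 state the results, and the Supplementary Material contains all proofs.

## 2 Prediction-Powered GMM

### 2.1 Data and moments

Each unit carries regressors $X\in\mathbb R^d$, a prediction $f\in\mathbb R$ and auxiliary features $Z\in\mathbb R^k$, which may be arbitrarily dependent. PPI takes $Z=X$. We observe $n+N$ iid units and, for the first $n$, responses

$$
Y=X^\top\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }(X,Z,f).
$$

Both $\beta$ and $\sigma>0$ are unknown. Write $\operatorname{ave}_n$ and $\operatorname{ave}_N$ for the labeled and unlabeled averages, and define

$$
m_1(\theta)=\operatorname{ave}_nX(X^\top\theta-Y),\qquad
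m_2(\theta)=(\operatorname{ave}_N-\operatorname{ave}_n)\,Z(X^\top\theta-f).
$$

### 2.2 The weighted criterion

Let $t$ be the least squares estimate. Put $\psi_i=X_i(X_i^\top t-Y_i)$, $h_i=Z_i(X_i^\top t-f_i)$ and $\rho=n/N$. Let $\widehat C_n,\widehat C_N$ be the centered covariances of $h_i$ in the two samples. The estimated moment covariance is

$$
\mathsf S=\widehat{\operatorname{Cov}}_n\begin{pmatrix}\psi\\-h\end{pmatrix}+\operatorname{diag}(0,\rho\widehat C_N)+\eta I,\qquad\eta\ge0 .
$$

For $Z=X$, the calibration of Chen, Bai and Zhu replaces it by

$$
\mathsf S_\lambda=\mathsf S+\lambda\,\mathsf S^{1/2}\operatorname{clip}(\mathsf S^{-1/2}\Delta\mathsf S^{-1/2})\mathsf S^{1/2},\qquad
\Delta=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(\widehat C_N-\widehat C_n),
$$

where $0\le\lambda\le1$ and eigenvalues are clipped to $[-1/2,1/2]$. For other $Z$ we take $\lambda=0$.

Partition $W=\mathsf S_\lambda^{-1}$ into blocks, and set $\Lambda=W_{11}^{-1}W_{12}$ and $\Pi=W_{22}-W_{21}\Lambda$. For $\omega>0$, let

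$$
\widehat\theta=\arg\min_\theta\ (m_1+\Lambda m_2)^\top W_{11}(m_1+\Lambda m_2)+\omega\,m_2^\top\Pi m_2. \tag{2.1}
$$

Efficient two-step GMM is the case $(\omega,\lambda)=(1,0)$, and CC-PPI is the case $(1,1/2)$.

### 2.3 Regularity and the balance index

Apart from the ridge, the fit is equivariant under linear changes of coordinates. We work in coordinates where $EXX^\top=I_d$ and $EZZ^\top=I_k$. The squared Euclidean error $|\theta-\beta|^2$ is then the excess prediction error. Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$ for matrices of every size, and define the mutually adjoint maps

$$
\Phi(M)=d^{-1}E[(X^\top MX)ZZ^\top],\qquad \Phi^*(M)=d^{-1}E[(Z^\top MZ)XX^\top].
$$

The **balance index** $\nu$ is given by

$$
\Gamma=\Phi(I),\qquad B=\Phi^*(\Gamma^{-1}),\qquad \nu=\lambda_{\max}(B). \tag{2.2}
$$

Adjointness gives $\operatorname{tr}B=k$, so $\nu\ge k/d$. We measure prediction error in units of the least squares error:

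$$
\varsigma=\sigma\sqrt{d/n},\qquad a=(X^\top\beta-f)/\varsigma,\qquad \tau=1+Ea^2 .
$$

All quantities may vary with $n$. We assume the following for some fixed $K\ge1$.

- **(R1)** $d\to\infty$, and $d(\log m)^3/m\to0$ for $m=n$ and $m=N$. Both $k/d$ and $\omega$ lie in $[1/K,K]$. In standardized coordinates the ridge has norm $o(\varsigma^2)$.
- **(R2)** Every unit linear form in $X$ or in $Z$ has sub-Gaussian norm at most $K$, and $\Gamma\succeq I/K$.
- **(R3)** $\|a\|_{\psi_2}^2\le K\tau$, $\ I+\operatorname{Cov}(aZ)\succeq\tau I/K$, and $\tau d/n\le K$.

Condition (R2) allows intercepts, discrete covariates and dependent coordinates. Condition (R3) is automatic whenever $\|a\|_{\psi_2}$ is bounded. It also admits prediction errors of the same order as the noise, provided their auxiliary covariance is well conditioned. The predictor need not be linear.

## 3 Limiting Risk and Dominance

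### 3.1 A deterministic equivalent for the loss

Put $C=\Gamma+E[a^2ZZ^\top]$. Let $(Q,P)$ be the positive definite solution of

$$
Q^{-1}=I+\Phi^*(P),\qquad P^{-1}=C/\omega+\Phi(Q). \tag{3.1}
$$

For a deterministic loss matrix $0\preceq L\preceq I$, let $(Q_2,P_2)$ solve the linear system

$$
Q_2=Q\{L+\Phi^*(P_2)\}Q,\qquad P_2=P\Phi(Q_2)P. \tag{3.2}
$$

Both solutions exist and are unique (Section S1). With $p=Z^\top PZ/d$, $p_2=Z^\top P_2Z/d$ and $y=QE[paX]$, define

$$
\mathcal R_L=\overline{\operatorname{tr}}\,Q_2+y^\top Ly+E[p_2(a-X^\top y)^2],\qquad \mathcal R=\mathcal R_I. \tag{3.3}
$$

**Theorem 3.1 (Limiting risk).** *Under (R1)–(R3),*

$$
\varsigma^{-2}(\widehat\theta-\beta)^\top L(\widehat\theta-\beta)=\mathcal R_L+o_p(1),
\qquad
\frac{|\widehat\theta-\beta|^2}{|t-\beta|^2}=\mathcal R+o_p(1).
$$

*The calibration strength $\lambda$ may depend on the data, and $\omega$ may be replaced by $\omega+o_p(1)$.*

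The proof shows that the random penalty acts on average like $\varsigma^{-2}E[p(X^\top\theta-f)^2]$, a weighted regression on the predictions. The weights $p$ have order $1/\tau$, so a poor predictor receives little weight.

Neither $N$ nor $\lambda$ appears in (3.3). The leading gain is therefore available even when $N\ll n$, and covariance calibration does not change it.

### 3.2 A risk inequality for every design

Let $\pi=\overline{\operatorname{tr}}(I-Q)$ be the average shrinkage.

**Theorem 3.2 (Risk inequality).** *Under (R1)–(R3), $\tau\pi$ lies between two positive constants depending only on $K$, and*

$$
\mathcal R\le 1-\{2-\omega(1+\nu)\}\pi-\omega\frac dk\pi^2. \tag{3.4}
$$

Shrinkage earns $2\pi$. Its systematic displacement of the estimate costs at most $\omega\nu\pi$, and the noise in the auxiliary moment costs at most $\omega\pi-\omega(d/k)\pi^2$. For ordinary prediction-powered GMM, (3.4) gives $\mathcal R\le1+(\nu-1)^2/4$ at every predictor.

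### 3.3 The dominance threshold

Fix a sequence of designs and weights satisfying (R1)–(R2). We say that the fit **dominates least squares** if $\limsup\mathcal R\le1$ for every predictor sequence satisfying (R3) for some $K$, with strict inequality whenever $\tau$ is bounded.

**Theorem 3.3 (Sharp balance condition).**

1. *If $\limsup\omega(1+\nu)\le2$, the fit dominates least squares.*
2. *If $\limsup\omega(1+k/d)>2$, it does not.*
3. *If $k=d$ and $\omega=1$, it dominates least squares if and only if $\nu\to1$.*

*When dominance fails in part 2 or 3, some sequence of linear predictors with bounded $\tau$ has $\limsup\mathcal R>1$.*

Part 3 applies to both two-step GMM and CC-PPI. Parts 1 and 2 explain its position. For balanced designs, meaning $\nu-k/d\to0$, efficient GMM dominates least squares exactly when $\limsup k/d\le1$. PPI supplies one redundant moment per parameter, which is the largest safe proportion.

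### 3.4 Calibration by the balance index

Let $\widehat\nu$ be the index (2.2) of the empirical law of the unlabeled sample, standardized by its own second moments.

**Corollary 3.4 (Dominance without balance).** *Under (R1)–(R3), the fit with weight $1/(1+\widehat\nu)$ satisfies*

$$
|\widehat\theta-\beta|^2/|t-\beta|^2\le1-\kappa/\tau+o_p(1),
$$

*where $\kappa>0$ depends only on $K$.*

This calibration uses no responses. It leaves $\Lambda$ unchanged, so it retains the usual fixed-dimensional first-order efficiency (Chen, Bai and Zhu, 2026, Section S2). The order $1/\tau$ of the gain matches Pinsker's (1980) minimax ratio $1-1/\tau$ for a Gaussian mean in the corresponding ball.

## 4 Improvement in Regression Designs

Throughout this section $Z=X$ and $\omega=1$, and (R1)–(R3) hold.

### 4.1 Balanced and unbalanced designs

If $\Gamma$ is within $o(1)$ of a multiple of $I$, then $B=I+o(1)$ and the design is balanced. This covers centered elliptical laws. By Hölder's inequality it also covers every design with $|X|^2/d\to_p1$, including independent coordinates with an intercept.

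A single subgroup can destroy balance. Let $G$ be Bernoulli$(1/10)$, let $\xi\sim N(0,I_{d-1})$ be independent of it, and take

$$
X=(\sqrt{10}\,G,\ \sqrt{v_G}\,\xi),\qquad v_0=10/13,\quad v_1=40/13. \tag{4.1}
$$

Then $\Gamma=\operatorname{diag}(v_1,E[v_G^2]I)+o(1)$ and $B=\operatorname{diag}(v_1/E[v_G^2],I)+o(1)$. Hence $\nu\to2.08$, and dominance fails. Section S4 shows that the threshold in Theorem 3.3(1) is also exact for this design.

### 4.2 Accurate predictors

**Corollary 4.1.** *There is $\kappa>0$, depending only on $K$, such that $\mathcal R\le1-\kappa$ whenever $Ea^2\le\kappa$, whether or not the design is balanced. In this range every root of $m_1+\widehat\Lambda m_2=0$ with $\|\widehat\Lambda\|=O_p(1)$ has loss ratio $1+o_p(1)$. If $\nu\to1$ and $a=0$, then $\mathcal R\to1/\sqrt5$.*

This is a random-design counterpart of Theorem 3.2 of Chen, Bai and Zhu. It holds at every noise level, and the comparison includes data-dependent matrix corrections.

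### 4.3 A closed form

Decompose $a=X^\top\mu+a_\perp$ with $E[Xa_\perp]=0$. We use the quadratic-form condition of Bai and Zhou (2008).

**Theorem 4.2 (Explicit risk curve).** *Suppose $\sup_{\|M\|\le1}\operatorname{Var}(X^\top MX)=o(d^2)$. Let $x\in(0,(3-\sqrt5)/2]$ solve $(1-x)^2=\tau x$. Then*

$$
\mathcal R=1-\frac{x^2}{1+x}\left\{6-2x+\frac{1-2x}{1-x}\,Ea_\perp^2\right\}+o(1), \tag{4.2}
$$

*and $\mathcal R_L=(\mathcal R-x^2|\mu|^2)\,\overline{\operatorname{tr}}L+x^2\mu^\top L\mu+o(1)$.*

The quadratic equation for $x$ reflects the semicircle law for fluctuations of a sample covariance matrix (Bai and Yin, 1988).

The formula can be compared with the $d=20$ experiment in Table 1 of Chen, Bai and Zhu, which uses Euclidean loss in the original coordinates. Their settings give $a_\perp=0$, $|\mu|^2=n/500$ and $\mu^\top L\mu=0.133\,|\mu|^2\,\overline{\operatorname{tr}}L$. Entries below are percentages of the least squares error.

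| $n$ | 50 | 100 | 500 | 2000 |
|---|---|---|---|---|
| First-order theory | 100 | 100 | 100 | 100 |
| Theorem 4.2 | 47.2 | 49.6 | 62.8 | 82.0 |
| Reported CC-PPI | 53.3 | 52.8 | 65.2 | 85.8 |

No parameter is fitted. The limit accounts for the size of the reported gains and their decay with $n$, although that experiment has moderate dimension and only two fixed designs.

## 5 Discussion

Redundant moments turn two-step GMM into a shrinkage estimator, with a strength set by the estimated weight. Whether this helps at every predictor depends on fourth moments of the design and on the number of moments per parameter. The shrinkage is not optimal: at exact prediction, an explicit James–Stein rule has loss ratio tending to zero.

Our results concern total loss, in probability and to leading order as $d\to\infty$. They do not assert exact finite-sample dominance or improvement in each coordinate, and they do not determine the lower-order effect of covariance calibration. Logistic models, misspecified regressions and $d$ proportional to $n$ require further work.

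# Supplementary Material

The relations $\lesssim,\asymp$ and the positive constants $\kappa$ depend only on $K$. Matrix orders refer to the operator norm, and $M\asymp I$ is a two-sided bound on eigenvalues. The variables $|X|/\sqrt d$, $|Z|/\sqrt d$ and $a/\sqrt\tau$ have bounded sub-Gaussian norms. Conditions (R2)–(R3) give $\Gamma\asymp I$, $C\asymp\tau I$ and $\nu\asymp1$.

Suppose $\xi,\xi'$ have dimension $O(d)$ and bounded sub-Gaussian marginals. For symmetric $M$ with nuclear norm $\|M\|_1$, spectral decomposition and Hölder's inequality give

$$
\|d^{-1}E[(\xi^\top M\xi)\xi'\xi'^\top]\|\lesssim\|M\|_1/d\lesssim\|M\|_F/\sqrt d\lesssim\|M\|. \tag{S.1}
$$

## S1 The matrix Dyson equation

For such a vector $\xi$, put $U=(\xi,0)$, $V=(0,Z)$, $J=UV^\top-VU^\top$ and $\mathcal S(T)=d^{-1}E[J^\top TJ]$. The map $\mathcal S$ preserves positive semidefiniteness and commutes with transposition. On block-diagonal matrices,

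$$
\mathcal S(\operatorname{diag}(T_1,T_2))=d^{-1}\operatorname{diag}\{E[(Z^\top T_2Z)\xi\xi^\top],\ E[(\xi^\top T_1\xi)ZZ^\top]\}.
$$

For $\Omega_1,\Omega_2\succ0$, Cauchy–Schwarz gives

$$
|u^\top\mathcal S(T)v|\le\|\Omega_1^{-1/2}T\Omega_2^{-1/2}\|\,\{u^\top\mathcal S(\Omega_1)u\}^{1/2}\{v^\top\mathcal S(\Omega_2)v\}^{1/2}. \tag{S.2}
$$

In particular, $\|\mathcal S(T)\|\lesssim\|T\|$.

### S1.1 Stability, existence and derivatives

**Lemma S1.** *Let $D\asymp I$ be symmetric. For $j=1,2$, suppose $\|R_j\|\lesssim1$, $\Omega_j=(R_j+R_j^\top)/2\succeq0$, and*

$$
R_j^{-1}=D+\mathcal S(R_j)+E_j,\qquad\|E_j\|\le\lambda_{\min}(D)/2 .
$$

*Then $T\mapsto R_1\mathcal S(T)R_2$ is a $(1-\kappa)$-contraction in a norm uniformly equivalent to the operator norm, and $\|R_1-R_2\|\lesssim\|E_1-E_2\|$.*

*Proof.* Taking symmetric parts gives

$$
\Omega_1=R_1\{D+\mathcal S(\Omega_1)+(E_1+E_1^\top)/2\}R_1^\top .
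$$

Since $\|R_1^{-1}\|\lesssim1$, it follows that $\Omega_1\asymp I$ and $R_1\mathcal S(\Omega_1)R_1^\top\preceq(1-\kappa)\Omega_1$. Similarly, $\Omega_2\asymp I$ and $R_2^\top\mathcal S(\Omega_2)R_2\preceq(1-\kappa)\Omega_2$. By (S.2), the map contracts the norm $\|\Omega_1^{-1/2}T\Omega_2^{-1/2}\|$. The last claim follows from

$$
R_1-R_2=-R_1\{\mathcal S(R_1-R_2)+E_1-E_2\}R_2.\qquad\square
$$

Take $\xi=X/\sqrt\tau$ and $D=\operatorname{diag}(I+sL,\ C/(\omega\tau))$, with $|s|\le1/2$. The map $R\mapsto\{D+\mathcal S(R)\}^{-1}$ preserves the set of block-diagonal matrices with $0\preceq R\preceq D^{-1}$. It has a fixed point by Brouwer's theorem, which is unique by Lemma S1. Write it as $\operatorname{diag}(Q_s,\tau P_s)\asymp I$. At $s=0$ it solves (3.1).

By Lemma S1, the map $T\mapsto T+R\mathcal S(T)R$ has a bounded inverse. The implicit function theorem therefore shows that $Q_s$ and $\tau P_s$ have uniformly bounded first and second derivatives. Differentiation at zero shows that $Q_2=-\dot Q_0$ and $P_2=\dot P_0$ solve (3.2).

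In terms of $T=\operatorname{diag}(Q_2,\tau P_2)$, system (3.2) reads

$$
T=\operatorname{diag}(QLQ,0)+R\mathcal S(T)R .
$$

Its unique solution is a Neumann series of positive semidefinite terms. Also $R=RDR+R\mathcal S(R)R$, and $RDR\succeq\operatorname{diag}(QLQ,0)$. Comparing the two series gives

$$
0\preceq Q_2\preceq Q\preceq I,\qquad0\preceq P_2\preceq P. \tag{S.3}
$$

### S1.2 Approximation of the random resolvent

**Lemma S2.** *Let $J_i$ be iid copies of $J$. Let the deterministic weights $w_i$ satisfy $\sum w_i=0$, $\sum w_i^2=1/d$ and $d\max|w_i|\to0$. Suppose $D\asymp I$ and $R_*\asymp I$ are deterministic and symmetric, with $R_*^{-1}=D+\mathcal S(R_*)+o(1)$. Then $R=(D+\sum w_iJ_i)^{-1}$ satisfies $u^\top(R-R_*)u\to_p0$ for deterministic unit vectors $u$.*

*Proof.* Put $F_i=w_i(J_i-EJ)$, so that $\sum F_i=\sum w_iJ_i$. Let $R_i$ be the resolvent with $F_i$ omitted. Every $F_i$ is skew-symmetric. Hence $R$ and $R_i$ have norm at most $1/\lambda_{\min}(D)$ and positive semidefinite symmetric parts. Moreover,

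$$
R=R_i-R_iF_iR_i+R_iF_iRF_iR_i. \tag{S.4}
$$

For unit $u,v$, the variables $u^\top F_iv$, $|F_iu|$ and $\|F_i\|$ are bounded in each fixed $L^q$ by constant multiples of $|w_i|$, $|w_i|\sqrt d$ and $|w_i|d$, respectively. Since $R_i$ is independent of $F_i$, (S.4) gives

$$
\|u^\top(R-R_i)v\|_{L^2}\lesssim|w_i|+dw_i^2\lesssim|w_i|.
$$

Write $\bar R=ER$. The Efron–Stein inequality and $w_i^2\le1/d$ now give

$$
E\{u^\top(R-\bar R)v\}^2+E\{u^\top(R_i-\bar R)v\}^2\lesssim1/d. \tag{S.5}
$$

Insert (S.4) into $I=D\bar R+\sum E[F_iR]$. The terms $E[F_iR_i]$ vanish. The terms with three factors $F_i$ have total norm $O(\sum|w_i|^3d^2)=o(1)$. As $\|EJ\|\lesssim1$, centering changes $\mathcal S$ by $O(1/d)$. Thus

$$
I=D\bar R+\sum_i dw_i^2\,E[\mathcal S(R_i)R_i]+o(1).
$$

Expanding $J^\top TJ$ and using Hölder's inequality gives

$$
\|\mathcal S(T)\|^2\lesssim d^{-2}\sum_{\zeta,\zeta'\in\{U,V\}}E(\zeta^\top T\zeta')^2 .
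$$

Apply this to $T=R_i-\bar R$, conditioning on the independent pair $(U,V)$ and using (S.5). We obtain $E\|\mathcal S(R_i-\bar R)\|^2\lesssim1/d$. Also $\|ER_i-\bar R\|\lesssim d^{-1/2}$. Therefore $\{D+\mathcal S(\bar R)\}\bar R=I+o(1)$, and so $\bar R^{-1}=D+\mathcal S(\bar R)+o(1)$. Lemma S1 gives $\bar R-R_*=o(1)$, and (S.5) completes the proof. $\square$

## S2 Proof of the limiting risk

### S2.1 The covariance at a random pilot

For $v\in\mathbb R^d$, let $C_v=\operatorname{Cov}\{Z(a+X^\top v)\}$.

**Lemma S3.** *If $z\sim N(0,I/d)$, then $\|C_z-C\|_F=o_p(\tau\sqrt d)$, and $C_z\asymp\tau I$ with probability tending to one.*

*Proof.* The uncentered matrix $C_z^0=E[(a+X^\top z)^2ZZ^\top\mid z]$ has mean $C$. Let primes denote an independent unit. The Gaussian covariance formula gives

$$
E\|C_z^0-C\|_F^2=E\left[(Z^\top Z')^2\left\{\frac{4aa'X^\top X'}d+\frac{2(X^\top X')^2}{d^2}\right\}\right]\lesssim\tau\sqrt d, \tag{S.6}
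$$

because $X^\top X'$ and $Z^\top Z'$ are $O(\sqrt d)$ in every fixed $L^q$. On $|z|\le2$, we have $\|C_z^0\|\lesssim\tau$, and centering subtracts a rank-one matrix of norm $O(\tau)$.

It remains to prove the lower bound. Let $u$ be any unit vector, and put $b=a+X^\top z$ and $T=(u^\top Z)b$. Expectations below are conditional on $z$. By (R3),

$$
\operatorname{sd}(T)\ge(\tau/K-1)_+^{1/2}-O(|z|).
$$

This suffices when $\tau$ exceeds a constant, so assume $\tau\lesssim1$.

Let $\mathcal A=\{1/H\le|X|^2/d\le H,\ |a|\le H\}$. From $\Gamma\succeq I/K$ and the inequalities of Hölder and Markov,

$$
1/K\le1/H+H\,E[(u^\top Z)^21_{\mathcal A}]+O(H^{-1/2}).
$$

Fixing a large constant $H$ gives $E[(u^\top Z)^21_{\mathcal A}]\gtrsim1$ for all $u$, and hence $\Pr(\mathcal A)\gtrsim1$.

For fixed $\delta\le1$, let $\chi$ equal one on $[-\delta,\delta]$, vanish outside $[-2\delta,2\delta]$, and be linear in between. Set $\phi(z)=E[\chi(b)1_{\mathcal A}]$. For a unit in $\mathcal A$, the variable $b$ is Gaussian as a function of $z$, with bounded mean and variance $\asymp1$. The mean of $\phi(z)$ is therefore $\asymp\delta$. Since $\phi$ is $1/\delta$-Lipschitz, its variance is at most $1/(d\delta^2)$. So $\phi(z)\asymp\delta$ with probability tending to one. On that event, for all $u$,

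$$
ET^2\ge\delta^2E[(u^\top Z)^2\{1-\chi(b)\}1_{\mathcal A}]\ge\delta^2\{\kappa-O(\sqrt\delta)\},
$$

$$
|ET|\,\phi\le E[(|T-ET|+|T|)\chi(b)1_{\mathcal A}]\le\{\operatorname{sd}(T)+2\delta\}\sqrt\phi .
$$

The first bound, at one small $\delta$, gives $ET^2\gtrsim1$. The second gives $ET^2\lesssim\operatorname{Var}(T)/\delta+\delta$. Using it at a second, sufficiently small $\delta$ yields $\operatorname{Var}(T)\gtrsim1$. $\square$

### S2.2 Reduction of the estimated weight

We use two standard covariance bounds. First, $A=\operatorname{ave}_nXX^\top$ equals $I+O_p(\sqrt{d/n})$ (Vershynin, 2018, Theorem 4.6.1). Second, symmetrization and Rudelson's (1999) inequality give, for iid $V_i\in\mathbb R^{d'}$ with $\|EVV^\top\|\lesssim1$,

$$
E\Big\|\frac1m\sum_{i\le m}V_iV_i^\top-EVV^\top\Big\|\lesssim\sqrt\epsilon+\epsilon,\qquad
\epsilon=\frac{\log(2d')}mE\max_{i\le m}|V_i|^2. \tag{S.7}
$$

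If $V$ stacks $X$ and $Z$, each multiplied by a scalar of bounded sub-Gaussian norm, then $\epsilon\lesssim d(\log m)^3/m\to0$. Its sample mean has error $O_p(\sqrt{d/m})$, so its centered sample covariance is also consistent.

Let $\mathsf H$ be the hat matrix. Given the units, we may represent the pilot and residual vector as

$$
t=\beta+\varsigma A^{-1/2}z,\qquad e=\sigma(I-\mathsf H)\varepsilon',
$$

where $z\sim N(0,I/d)$, $\varepsilon'\sim N(0,I_n)$ and the units are mutually independent. For $i\le n$, both $X_i^\top(A^{-1/2}-I)z$ and $(\mathsf H\varepsilon')_i$ are conditionally centered Gaussian. Their largest variance is $O_p(d\log n/n)$, so their maxima in absolute value are $o_p(1)$.

Consequently the scaled scores $(\psi_i/\sigma,\ h_i/(\varsigma\sqrt\tau))$ differ from

$$
\big(-X_i\varepsilon_i',\ Z_i(a_i+X_i^\top z)/\sqrt\tau\big)
$$

by vectors whose empirical second-moment matrix is $o_p(1)$. Given $z$, the displayed vectors are iid with covariance $\operatorname{diag}(I,C_z/\tau)$, and (S.7) applies.

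For the unlabeled sample, apply (S.7) conditionally on $t$ and use $C_{A^{-1/2}z}=C_z+o_p(\tau)$. Both $\widehat C_n$ and $\widehat C_N$ thus equal $\varsigma^2\{C_z+o_p(\tau)\}$. By Lemma S3,

$$
\mathsf D^{-1/2}\mathsf S\mathsf D^{-1/2}=I+o_p(1),\qquad
\mathsf D=\operatorname{diag}\{\sigma^2I,\ (1+\rho)\varsigma^2C_z\}.
$$

Condition (R3) gives $\mathsf D\succeq\kappa\varsigma^2\tau I$ with probability tending to one, whereas $\Delta=o_p(\varsigma^2\tau)$. Clipping cannot increase the relative size of $\Delta$. The same approximation therefore holds for $\mathsf S_\lambda$, uniformly in $\lambda$. It also controls $\Pi$, which is the inverse of the lower diagonal block of $\mathsf S_\lambda$.

Write $\theta=\beta+\varsigma\vartheta$. Let $w_i$ equal $\{n/(d(1+\rho))\}^{1/2}$ times $-1/n$ for labeled units and times $1/N$ for unlabeled units. These weights satisfy the conditions of Lemma S2, since $|w_i|\le\{d\min(n,N)\}^{-1/2}$. Define

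$$
\mathcal Q(\vartheta)=|\vartheta-z|^2+\omega\Big|C_z^{-1/2}\sum_iw_iZ_i(X_i^\top\vartheta+a_i)\Big|^2 .
$$

The preceding approximations show that $n/d$ times criterion (2.1) equals $\mathcal Q+o_p(1)(1+\mathcal Q)$, uniformly in $\vartheta$. A change of $o_p(1)$ in $\omega$ is absorbed in this error.

Let $\vartheta_0$ minimize $\mathcal Q$. We have $\mathcal Q(0)=O_p(1)$, because $E|\sum w_iZ_ia_i|^2\lesssim\tau$. Also $\mathcal Q(\vartheta)-\mathcal Q(\vartheta_0)\ge|\vartheta-\vartheta_0|^2$. Hence

$$
(\widehat\theta-\beta)/\varsigma=\vartheta_0+o_p(1),\qquad|\vartheta_0|=O_p(1). \tag{S.8}
$$

### S2.3 Proof of Theorem 3.1

For $|s|\le1/2$, let $\mathcal V_n(s)=\min_\vartheta\{\mathcal Q(\vartheta)+s\vartheta^\top L\vartheta\}$. Condition on $z$ in a set of probability tending to one on which $|z|^2\le1.1$, $C_z\asymp\tau I$ and $\|C_z-C\|_F=o(\tau\sqrt d)$ uniformly. Put

$$
\xi=\tau^{-1/2}\binom Xa,\qquad
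\mathsf G=\sum w_iZ_i\xi_i^\top,\qquad
M=\begin{pmatrix}I+sL&-z\\-z^\top&3\end{pmatrix},\qquad
D=\operatorname{diag}\Big(M,\frac{C_z}{\omega\tau}\Big).
$$

Then $D\asymp I$. The upper diagonal block of the resolvent in Lemma S2 is $(M+\omega\tau\mathsf G^\top C_z^{-1}\mathsf G)^{-1}$. By the Schur complement formula, its last diagonal entry is $1/\{\mathcal V_n(s)+3-|z|^2\}$.

With $p_s=Z^\top P_sZ/d$, define

$$
\widetilde Q=\{M+\tau E[p_s\xi\xi^\top]\}^{-1},\qquad
\widetilde P=\Big\{\frac{C_z}{\omega\tau}+d^{-1}E[(\xi^\top\widetilde Q\xi)ZZ^\top]\Big\}^{-1}.
$$

Both matrices are $\asymp I$. The leading $d\times d$ block of $\widetilde Q^{-1}$ is $Q_s^{-1}$, so $\widetilde Q-\operatorname{diag}(Q_s,0)$ is bounded and has rank one. By (S.1),

$$
\widetilde P^{-1}-(\tau P_s)^{-1}=(C_z-C)/(\omega\tau)+O(1/d).
$$

Thus $\|\widetilde P-\tau P_s\|_F=o(\sqrt d)$. A second use of (S.1) shows that $R_*=\operatorname{diag}(\widetilde Q,\widetilde P)$ satisfies the hypothesis of Lemma S2. That lemma gives

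$$
\mathcal V_n(s)=\min_\vartheta\big\{|\vartheta-z|^2+s\vartheta^\top L\vartheta+E[p_s(a+X^\top\vartheta)^2]\big\}+o_p(1).
$$

The minimum equals $|z|^2+E[p_sa^2]-(z-b_s)^\top Q_s(z-b_s)$, where $b_s=E[p_saX]$ is bounded and deterministic. Linear and quadratic forms in $z$ concentrate. Therefore $\mathcal V_n(s)=\mathcal V(s)+o_p(1)$, where

$$
\mathcal V(s)=1-\overline{\operatorname{tr}}\,Q_s+\min_y\{y^\top(I+sL)y+E[p_s(a-X^\top y)^2]\}.
$$

By Section S1.1, $\mathcal V''$ is uniformly bounded and $\mathcal V'(0)=\mathcal R_L$. For $s>0$, the definition of $\mathcal V_n$ gives

$$
\frac{\mathcal V_n(s)-\mathcal V_n(0)}s\le\vartheta_0^\top L\vartheta_0\le\frac{\mathcal V_n(0)-\mathcal V_n(-s)}s .
$$

Let $n\to\infty$ and then $s\downarrow0$. The theorem follows from (S.8) and $|t-\beta|^2/\varsigma^2\to_p1$. $\square$

**Remark S4.** The proof uses $C$ only through $C\asymp\tau I$ and $\|C_z-C\|_F=o_p(\tau\sqrt d)$. Replacing $C$ in (3.1) by a deterministic $C'\asymp\tau I$ with $\|C'-C\|_F=o(\tau\sqrt d)$ therefore changes $\mathcal R_L$ by $o(1)$.

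## S3 Proof of the risk inequality

Take $L=I$. Equation (3.1) gives $I-Q=Q\Phi^*(P)$, so

$$
\pi=\overline{\operatorname{tr}}\{P\Phi(Q)\}.
$$

Since $\tau P\asymp I$ and $\Phi(Q)\asymp I$, we have $\pi\asymp1/\tau$.

**An exact decomposition.** For a sub-Gaussian function $b$ of the unit, set

$$
y_b=QE[pbX],\qquad \mathcal B(b)=|y_b|^2+E[p_2(b-X^\top y_b)^2].
$$

For a linear function $b=X^\top\mu$, we have $y_b=(I-Q)\mu$, and hence

$$
\mathcal B(X^\top\mu)=\mu^\top\{(I-Q)^2+Q\Phi^*(P_2)Q\}\mu=\mu^\top(I-2Q+Q_2)\mu. \tag{S.9}
$$

Averaging over the coordinates $X^{(j)}$ of $X$ and using (3.3) yields

$$
\mathcal R=1-2\pi+\mathcal B(a)+d^{-1}\sum_j\mathcal B(X^{(j)}). \tag{S.10}
$$

**A pointwise bound.** Put $u=X^\top y_b$ and $\ell=Z^\top\Gamma^{-1}Z/d$. The definition of $y_b$ gives $E[pbu]-|y_b|^2-E[pu^2]=0$. The definition of $\nu$ gives $|y_b|^2\ge E[\ell u^2]/\nu$. Adding twice the former identity to $\mathcal B(b)$ and using the latter bound,

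$$
\mathcal B(b)\le E\big[p_2b^2+2(p-p_2)bu-(\ell/\nu+2p-p_2)u^2\big].
$$

By (S.3), $0\le p_2\le p$. Maximizing the integrand over $u$ therefore gives

$$
\mathcal B(b)\le E\Big[b^2\Big\{p_2+\frac{\nu p^2}{\ell+\nu p}\Big\}\Big],
$$

where the integrand is zero if $Z=0$.

Let $\widehat P=\Gamma^{1/2}P\Gamma^{1/2}$ and $g(x)=x^2/(1+\nu x)$, which is convex on $[0,\infty)$. The ratio $p/\ell$ is a Rayleigh quotient of $\widehat P$. By Jensen's inequality,

$$
\frac{p^2}{\ell+\nu p}=\ell\,g(p/\ell)\le d^{-1}Z^\top\Gamma^{-1/2}g(\widehat P)\Gamma^{-1/2}Z .
$$

Insert these bounds in (S.10). Since $E[(a^2+|X|^2/d)ZZ^\top]=C\preceq\omega P^{-1}$, we obtain

$$
\mathcal R\le1-2\pi+\overline{\operatorname{tr}}(P_2C)+\omega\nu\,\overline{\operatorname{tr}}\{\widehat P(I+\nu\widehat P)^{-1}\}. \tag{S.11}
$$

**The noise term.** We have $Q_2\preceq Q$ and $PCP=\omega\{P-P\Phi(Q)P\}$. Thus

$$
\overline{\operatorname{tr}}(P_2C)\le\overline{\operatorname{tr}}\{\Phi(Q)PCP\}
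=\omega\pi-\omega\,\overline{\operatorname{tr}}[\{P\Phi(Q)\}^2]
\le\omega\pi-\omega\frac dk\pi^2. \tag{S.12}
$$

The last step is Cauchy–Schwarz for the $k$ eigenvalues of $P^{1/2}\Phi(Q)P^{1/2}$.

**The displacement term.** Let $(\lambda_i,v_i)$ and $(\gamma_j,u_j)$ be orthonormal eigenpairs of $\widehat P$ and $\Phi^*(P)$, respectively. Define

$$
c_{ji}=u_j^\top\Phi^*(\Gamma^{-1/2}v_iv_i^\top\Gamma^{-1/2})u_j\ge0 .
$$

Then $\sum_jc_{ji}=1$, $\sum_ic_{ji}=u_j^\top Bu_j\le\nu$, and $\gamma_j=\sum_ic_{ji}\lambda_i$. The function $x/(1+x)$ is concave and vanishes at zero. Jensen's inequality with weights $c_{ji}/\nu$ gives

$$
d\pi=\sum_j\frac{\gamma_j}{1+\gamma_j}\ge\sum_{j,i}\frac{c_{ji}}\nu\,\frac{\nu\lambda_i}{1+\nu\lambda_i}
=\operatorname{tr}\{\widehat P(I+\nu\widehat P)^{-1}\}. \tag{S.13}
$$

Combining (S.11)–(S.13) proves Theorem 3.2. $\square$

## S4 Proof of the dominance threshold

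Part 1 of Theorem 3.3 follows from Theorem 3.2, as does sufficiency in part 3. For the remaining claims we construct unfavorable linear predictors.

**An expansion at large prediction error.** Let $u$ be a unit leading eigenvector of $B$. For $0\le\gamma\le1$, put

$$
M=I/d+\gamma uu^\top,\qquad
F=E[(u^\top X)^2ZZ^\top],\qquad
\Gamma_\gamma=d\Phi(M)=\Gamma+\gamma F,\qquad
B_\gamma=\Phi^*(\Gamma_\gamma^{-1}).
$$

Fix a large $r$ and solve (3.1)–(3.2) with $C$ replaced by $C'=\Gamma+r\Gamma_\gamma$. By (S.3), with constants independent of $r$,

$$
P=\frac\omega r\Gamma_\gamma^{-1}+O(r^{-2}),\qquad
Q=I-\frac\omega rB_\gamma+O(r^{-2}),
$$

$$
Q_2=I-\frac{2\omega}rB_\gamma+O(r^{-2}),\qquad
P_2=\frac{\omega^2}{r^2}\Gamma_\gamma^{-1}\Gamma\Gamma_\gamma^{-1}+O(r^{-3}).
$$

Draw $\mu=\sqrt r\,(z'+\sqrt\gamma\,u)$ with $z'\sim N(0,I/d)$, and set $a=X^\top\mu$. By (S.6), its matrix $C$ satisfies $\|C-C'\|_F=o_p(\sqrt d)$. For the deterministic matrix $T=(I-Q)^2+Q\Phi^*(P_2)Q$, we also have $\mu^\top T\mu=r\operatorname{tr}(MT)+o_p(1)$.

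Choose realizations along which both errors are of the stated orders and $|\mu|^2\le3r$. The resulting linear predictors satisfy (R3) with bounded $\tau$. Adjointness gives

$$
\operatorname{tr}\{M\Phi^*(\Gamma_\gamma^{-1}\Gamma\Gamma_\gamma^{-1})\}=\overline{\operatorname{tr}}(\Gamma\Gamma_\gamma^{-1})=\overline{\operatorname{tr}}\,B_\gamma .
$$

Remark S4 and (S.9) now yield

$$
\mathcal R=1+\frac\omega r\Psi(\gamma)+O(r^{-2})+o(1),\qquad
\Psi(\gamma)=\omega\operatorname{tr}(MB_\gamma^2)+(\omega-2)\,\overline{\operatorname{tr}}\,B_\gamma. \tag{S.14}
$$

It suffices to find $\gamma$, possibly varying with $n$, for which $\Psi(\gamma)$ is bounded below by a positive constant along a subsequence. A sufficiently large fixed $r$ then gives $\limsup\mathcal R>1$.

**Part 2.** Since $\overline{\operatorname{tr}}B=k/d$ and $\overline{\operatorname{tr}}B^2\ge(k/d)^2$,

$$
\Psi(0)\ge(k/d)\{\omega(1+k/d)-2\}.
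$$

**Necessity in part 3.** Suppose $\nu\ge1+\epsilon$ along a subsequence, where $0<\epsilon\le1$. Here

$$
\Psi(\gamma)=\overline{\operatorname{tr}}B_\gamma^2+\gamma|B_\gamma u|^2-\overline{\operatorname{tr}}B_\gamma,
\qquad \Psi(0)=\overline{\operatorname{tr}}(B-I)^2\ge0,
$$

and $|\Psi''|\lesssim1$. The derivative $\dot B=-\Phi^*(\Gamma^{-1}F\Gamma^{-1})$ at zero is bounded, and

$$
\overline{\operatorname{tr}}\dot B=-\overline{\operatorname{tr}}(\Gamma^{-1}F)=-u^\top Bu=-\nu .
$$

It follows that

$$
\Psi'(0)=\nu^2-\nu+2\,\overline{\operatorname{tr}}\{(B-I)\dot B\}\ge\epsilon-O(\sqrt{\Psi(0)}).
$$

Either $\Psi(0)\gtrsim\epsilon^2$, or $\Psi'(0)\ge\epsilon/2$. In the second case, taking $\gamma$ to be a small multiple of $\epsilon$ gives $\Psi(\gamma)\gtrsim\epsilon^2$. This proves Theorem 3.3. $\square$

**Sharpness for design (4.1).** Take $\mu=\sqrt r\,e_1$. Here $F=\operatorname{diag}(10,v_1I)\asymp I$, so expansion (S.14) holds with $M=e_1e_1^\top$ and $F$ in place of $\Gamma_\gamma$. By (S.1), $\Phi^*(F^{-1})=\Gamma/v_1+o(1)$. The coefficient $\Psi$ is then $\omega+(\omega-2)/\nu+o(1)$. Dominance therefore fails whenever $\limsup\omega(1+\nu)>2$.

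**Proof of Corollary 3.4.** By (S.7), the unlabeled averages of $XX^\top$, $d^{-1}|X|^2ZZ^\top$ and $\ell XX^\top$ are within $o_p(1)$ of $I$, $\Gamma$ and $B$. Empirical standardization thus multiplies every $|X_i|^2$ by a uniform factor $1+o_p(1)$. The empirical version of $\Gamma$ is therefore consistent, and the empirical version of every $\ell_i$ differs from $\ell_i$ by a uniform factor $1+o_p(1)$. Hence $\widehat\nu=\nu+o_p(1)$. Theorems 3.1 and 3.2 with $\omega=1/(1+\nu)$ give $\mathcal R\le1-\pi\le1-\kappa/\tau$. $\square$

## S5 Proofs for the regression designs

**Proof of Corollary 4.1.** The vector $y$ minimizes $|y|^2+E[p(a-X^\top y)^2]$. By (S.3),

$$
\mathcal R\le1-\pi+E[pa^2].
$$

Hölder's inequality gives $E[pa^2]\le\|a\|_{L^2}\|a\|_{L^4}\|p\|_{L^4}\lesssim\|a\|_{L^2}$. Together with $\pi\asymp1/\tau$, this proves the first claim.

For bounded $\tau$, (S.7) and the bound on sample means give $|m_2|/\varsigma=o_p(1)(1+|\vartheta|)$ uniformly in $\vartheta$. A corrected root satisfies $A(\vartheta-A^{-1/2}z)=-\widehat\Lambda m_2/\varsigma$. Hence $\vartheta=z+o_p(1)$, proving the second claim.

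Finally, let $a=0$ and $\nu\to1$. From $0\preceq B\preceq\nu I$ and $\overline{\operatorname{tr}}B=1$, we get $\overline{\operatorname{tr}}(B-I)^2\le\nu-1\to0$. Put $q=(\sqrt5-1)/2$, so that $q=1/(1+q)$. By (S.1), the pair $((I+qB)^{-1},\,q\Gamma^{-1})$ solves (3.1) up to $o(1)$. By Lemma S1 it is within $o(1)$ of $(Q,P)$. Taking traces in (3.2) gives

$$
\overline{\operatorname{tr}}Q_2=q^2+q^2\,\overline{\operatorname{tr}}(\Gamma P_2)+o(1),\qquad
\overline{\operatorname{tr}}(\Gamma P_2)=q^2\,\overline{\operatorname{tr}}(BQ_2)+o(1)=q^2\,\overline{\operatorname{tr}}Q_2+o(1).
$$

Thus $\mathcal R\to q^2/(1-q^4)=1/\sqrt5$. $\square$

**Proof of Theorem 4.2.** The hypothesis says that $X^\top MX/d-\overline{\operatorname{tr}}M$ is $o(\|M\|)$ in $L^2$. Hence $\Phi(M)=\Phi^*(M)=(\overline{\operatorname{tr}}M)I+o(\|M\|)$. By duality, $E[a^2(XX^\top-I)]$ has nuclear norm $o(\tau d)$. Its operator norm is $O(\tau)$, so its Frobenius norm is $o(\tau\sqrt d)$. Remark S4 allows us to take $C=\tau I$.

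Let $q=1-x$, so that $q^2=\tau x$. Lemma S1 gives $Q=qI+o(1)$ and $\tau P=qI+o(1)$. The definition of $y$ and (3.2) then give

$$
y=x\mu+o(1),\qquad
\overline{\operatorname{tr}}Q_2=\frac q{1+x}\,\overline{\operatorname{tr}}L+o(1),\qquad
\tau P_2=x\,(\overline{\operatorname{tr}}Q_2)I+o(1).
$$

Substitution in (3.3) yields

$$
\mathcal R_L=x^2\mu^\top L\mu+\frac{\overline{\operatorname{tr}}L}{1+x}\Big\{q+qx^2|\mu|^2+\frac{x^2}qEa_\perp^2\Big\}+o(1).
$$

This gives the stated relation between $\mathcal R_L$ and $\mathcal R$. For $L=I$, substitute $|\mu|^2=\tau-1-Ea_\perp^2$ and $\tau x^2=x(1-x)^2$ to obtain (4.2). $\square$
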